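\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\RTY}{R_{\mathrm{TY}}}
\newcommand{\Rex}{R_{\mathrm{ex}}}
\title{The Best Rate of Schalkwijk--Kailath-Type Codes for Symmetric Gaussian Interference Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the real symmetric two-user Gaussian interference channel with independent noises, cross gain $a\ne0$ and power $P$, in which each receiver feeds its output back to its own transmitter. We determine the largest symmetric rate and the largest sum rate of Schalkwijk--Kailath-type codes, that is, linear-feedback codes whose message points have dimension sublinear in the block length. The answer is given by a convex program. The converse allows arbitrary memory, time variation and decoders. One family of feasible points gives an explicit rate that strictly exceeds the Kramer and Truong--Yamamoto rates for all parameters except $|a|<1$, $P=2/(1-a^2)^2$, where those rates already equal the capacity. For $|a|\le1$ it also strictly exceeds the Suh--Tse symmetric rates. As $P\to0$, the optimal rate is larger than both the Truong--Yamamoto rate and the interference-free capacity by a factor bounded away from one, for every fixed $a\neq0$.
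\end{abstract}

\begin{IEEEkeywords}
Gaussian interference channel, feedback, linear codes, Hardy spaces.
\end{IEEEkeywords}

\section{Introduction}
The feedback capacity of the Gaussian interference channel is an open problem even for two symmetric users. Kramer \cite{K02} adapted the linear codes of Schalkwijk and Kailath (SK) \cite{SK} and Ozarow \cite{Oz} to this channel. He showed in \cite{K04} that his code achieves capacity when the interference-to-noise ratio (INR) and the signal-to-noise ratio (SNR) satisfy $\mathrm{INR}=\mathrm{SNR}-\sqrt{2\,\mathrm{SNR}}$. Suh and Tse \cite{ST} used amplify-and-forward and decode-and-forward schemes to find the symmetric capacity within one bit per complex symbol. Truong and Yamamoto \cite[Theorem 1]{TY} improved Kramer's rate by optimizing the gain of his first-order recursion, and later extended the construction to more users \cite{TY2}. The optimal linear-feedback sum rate is known for the symmetric Gaussian multiple access channel \cite{AWKJ} and for the scalar two-user broadcast channel with independent noises \cite{BSW}. To our knowledge, it has not been found for the interference channel.

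This paper finds the optimal rate $R^*$ among all SK-type codes, a class that contains the codes of \cite{K02} and \cite{TY} (Theorem~\ref{th:main}). We then give an explicit achievable rate $\Rex$ and prove that the rate $\RTY$ of \cite{TY} satisfies
\[
\RTY<\Rex<R^*
\]
for every nonzero cross gain and every power off Kramer's curve (Theorem~\ref{th:ex}). When $\mathrm{INR}\le\mathrm{SNR}$, the rate $\Rex$ also exceeds the symmetric rates of Suh and Tse, including that of their block Markov scheme with any Gaussian power split (Corollary~\ref{co:ST}). In that range it therefore improves the best inner bounds known to us. We do not determine the capacity over unrestricted codes. In fact, our converse shows that SK-type codes are suboptimal at high SNR when the cross gain exceeds $1+\sqrt2$ in magnitude (Corollary~\ref{co:asy}).

Describing a feedback code by transfer functions, and reading its rate from their zeros, follows Elia \cite{El} and Kim \cite{Kim}. The difficulty with two separate feedback links is that the closed-loop maps obey a quadratic constraint, which is not convex. We show that this constraint can be absorbed into a convex cost, and that time-varying codes obey the same cost.

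\section{Channel Model}
The outputs are
\[
Y_1=X_1+aX_2+Z_1,\qquad Y_2=X_2+aX_1+Z_2,
\]
where the noises are $\mathcal N(0,1)$ and independent across time and receivers. Transmitter $m\in\{1,2\}$ has a uniform message for receiver $m$ and sees the past values of $Y_m$. The messages are independent. Over $n$ uses we regard the signals as vectors in $\mathbb R^n$ and require $\mathbb E\|X_m\|^2\le nP$, with $P>0$. A rate pair is achievable if both average error probabilities tend to zero, and $C_{\mathrm{sym}}$ is the supremum of the $R$ for which $(R,R)$ is achievable.

Changing the signs of $X_2$ and $Y_2$ replaces $a$ by $-a$. We therefore assume $a>0$ throughout, and we put
\[
q=a^2P,\qquad \gamma=1+a^{-2}.
\]

As in \cite{AWKJ}, a \emph{linear-feedback code of dimension $k$} maps message $m$ arbitrarily to a point $\Theta_m\in\mathbb R^k$. Each symbol of $X_m$ is a linear function of $\Theta_m$ and the past of $Y_m$, and the decoders are arbitrary. We call a sequence of such codes \emph{SK-type} if $k=o(n)$. The code of \cite{TY} has $k=1$. The definition in \cite{AWKJ} also permits $k=n$, and then includes every code without feedback. For such dimensions we treat only Gaussian codebooks with interference treated as noise (Corollary~\ref{co:G}).

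Transmitter $m$ knows the past of $U_m=Y_m-X_m$. Hence the linear-feedback encoders are exactly those of the form
\begin{equation}\label{enc}
aX_m=G_mU_m+E_m\Theta_m,
\end{equation}
with $G_m$ strictly lower triangular. Define
\[
Q=(I-G_2G_1)^{-1},\quad A_1=G_1Q,\quad A_2=QG_2,\quad T_1=G_1QG_2,\quad T_2=Q-I.
\]
Let $\tilde Z_1=Z_1+E_2\Theta_2$ and $\tilde Z_2=Z_2+E_1\Theta_1$. Solving $U_1=aX_2+Z_1$ and $U_2=aX_1+Z_2$ gives $U_1=Q(\tilde Z_1+G_2\tilde Z_2)$ and
\begin{equation}\label{loop}
aX_1=A_1\tilde Z_1+T_1\tilde Z_2+E_1\Theta_1,\qquad
aX_2=A_2\tilde Z_2+T_2\tilde Z_1+E_2\Theta_2 .
\end{equation}
The matrices $A_m$ and $T_m$ are strictly lower triangular, and exchanging the users exchanges their indices. Since $Q=I+G_2G_1Q$,
\begin{equation}\label{quad}
A_1A_2=T_1+T_1^2,\qquad A_2A_1=T_2+T_2^2 .
\end{equation}

\emph{Notation:} Logarithms are to base 2. For a matrix, $\|M\|$ is the Frobenius norm and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are the singular values. Integrals are over the unit circle with the uniform probability measure. $H^p$ is the Hardy space of the unit disc, and $H^2_0$ consists of the functions in $H^2$ that vanish at $0$.

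\section{A Coding Scheme of Period Two}
\subsection{Parameters}
For $s,t\in\mathbb C$, let
\[
f(s,t)=|s|^2+|t|^2+|s^2-t^2-t| .
\]
For $s,t\in H_0^2$, let $J(s,t)=\int f(s(w),t(w))$. This functional is continuous on $H_0^2\times H_0^2$. We call $(s,t)$ \emph{admissible} at $c\in(0,1)$ if
\begin{equation}\label{adm}
1+\tfrac2a\,s(c)+\gamma\,t(c)=0 .
\end{equation}
Define
\begin{align}
\Psi(c)&=a^{-2}\inf\{J(s,t):(s,t)\text{ is admissible at }c\},\label{psi}\\
R^*(P)&=\sup\{-\tfrac12\log c:\ 0<c<1,\ \Psi(c)\le P\}.\label{rstar}
\end{align}
The function
\begin{equation}\label{phi}
\phi_c(w)=\frac{(1-c^2)w}{c(1-cw)}
\end{equation}
has $\phi_c(c)=1$ and $\int|\phi_c|^2=c^{-2}-1$. The pair $(-a\phi_c/2,0)$ shows that $\Psi(c)\le(c^{-2}-1)/2$, so $R^*(P)>0$.

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item[(a)] The function $f$ is convex, so \eqref{psi} is a convex program. Its value is unchanged if $s$ and $t$ are required to have real coefficients. Also, $f(xs,xt)\le x^3f(s,t)$ for $x\ge1$.
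\item[(b)] $\Psi(c/r)\le r\Psi(c)$ for $c<r\le1$, and $R^*(xP)\le R^*(P)+\frac12\log x$ for $x\ge1$.
\item[(c)] If $\Psi(c)<P$, then $R^*(P)>-\frac12\log c$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Since $|z|=\max_{|\mu|=1}\re(\mu^2z)$,
\begin{equation}\label{fmax}
f(s,t)=\max_{|\mu|=1}\big[\,2(\re\mu s)^2+2(\operatorname{Im}\mu t)^2-\re(\mu^2t)\big].
\end{equation}
This is a maximum of convex functions. Conjugating all Taylor coefficients preserves $J$ and \eqref{adm}, so we may average a pair with its conjugate. Finally,
\[
|x^2(s^2-t^2)-xt|\le x|s^2-t^2-t|+(x^2-x)(|s|^2+|t|^2),
\]
and $2x^2-x\le x^3$.

(b) If $g\in H^1$ and $g(0)=0$, then $\int|g(rw)|\le r\int|g(w)|$, because the integral means of $g(w)/w$ increase with the radius. Apply this to $s^2$, $t^2$ and $s^2-t^2-t$, and note that $(s(rw),t(rw))$ is admissible at $c/r$. For the second claim, let $\Psi(c)\le xP$. Then either $xc\ge1$ or $\Psi(xc)\le P$. In both cases $-\frac12\log(xc)\le R^*(P)$.

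(c) Take an admissible pair with $J<q$. Dividing it by $-(\frac2as(c')+\gamma t(c'))$ makes it admissible at $c'$. This factor tends to 1 as $c'\uparrow c$, so $\Psi(c')<P$ for some $c'<c$.
\end{IEEEproof}

\subsection{Encoding}
Fix $c$ with $\Psi(c)<P$, and an admissible pair with real coefficients and $J(s,t)<q$. We may assume $t(c)\ne-1$, after adding a small multiple of $(\gamma w,-2w/a)$ to $(s,t)$.

The function $d=s^2-t^2-t$ lies in $H^1$ and vanishes at $0$. Let $d_2$ be the outer function with $|d_2|^2=|d|$ on the circle and $d_2(0)>0$, and let $d_1=d/d_2$ (see \cite{Du}). If $d\equiv0$, take $d_1=d_2=0$. Then $d_1,d_2\in H^2$ have real coefficients, $d_1(0)=0$, and $|d_1|^2=|d_2|^2=|d|$ almost everywhere on the circle.

Group the channel uses in consecutive pairs, and write each signal as a power series in $w$ with coefficients in $\mathbb R^2$. Set
\[
A_1=\begin{pmatrix}s&d_1\\ d_2&s\end{pmatrix},\qquad
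A_2=\begin{pmatrix}s&-d_1\\ -d_2&s\end{pmatrix},\qquad G_m=\frac{A_m}{1+t},
\]
where $G_m$ is a formal power series. Its constant term is strictly lower triangular, so $G_m$ is strictly causal in the original time order. We have $A_1A_2=A_2A_1=(t+t^2)I$. Thus $Q=(1+t)I$ and $T_1=T_2=tI$, and $A_1,A_2$ are the closed-loop maps in \eqref{loop}. Moreover,
\[
\det\big(a(1+t)I+A_m\big)=a^2(1+t)\big(1+\tfrac2as+\gamma t\big),
\]
which vanishes at $c$. Choose a unit vector $\ell_m\in\mathbb R^2$ with $\ell_m^T\big(a(1+t(c))I+A_m(c)\big)=0$.

For block length $n=2N$, transmitter $m$ maps its message to one of $\lceil2^{nR}\rceil$ equally spaced points $\Theta_m$ spanning $[0,1]$. It sends the first $N$ coefficients of
\[
X_m(w)=a^{-1}G_m(w)U_m(w)+\Theta_m\ell_m .
\]

\subsection{Decoding}
Let $Y_{m,i}\in\mathbb R^2$ be the $i$th received pair. Receiver $m$ selects the message point nearest to
\[
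\hat\Theta_m=\sum_{i=0}^{N-1}c^{\,i}\,\ell_m^TY_{m,i}.
\]

\section{The Optimal Rate}
\subsection{Achievability}
\begin{lemma}\label{le:ach}
For large $n$ the code of Section III meets the power constraints. Its error probabilities tend to zero if $R<-\frac12\log c$.
\end{lemma}
\begin{IEEEproof}
For the analysis, let the encoders run forever. By \eqref{loop},
\[
aX_1=A_1Z_1+tZ_2+a\Theta_2A_1\ell_2+a\Theta_1(1+t)\ell_1 .
\]
The last two terms have bounded total energy. The first two have expected energy at most $\int(\|A_1\|^2+2|t|^2)=2J(s,t)$ in each pair. The expected energy of $X_1$ in $n$ uses is therefore at most $nJ(s,t)/a^2+O(1)$, which is less than $nP$ for large $n$. The same holds for $X_2$.

It also follows that the coefficients of $U_m$ and $Y_m$ have uniformly bounded second moments. Both series thus converge absolutely at $c$ almost surely. From $Y_m=X_m+U_m$,
\[
a(1+t)Y_m=\big(a(1+t)I+A_m\big)U_m+a(1+t)\Theta_m\ell_m .
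\]
Evaluate at $c$ and multiply by $\ell_m^T$. Since $t(c)\ne-1$, we get $\ell_m^TY_m(c)=\Theta_m$. Hence $\mathbb E(\hat\Theta_m-\Theta_m)^2=O(c^{2N})$. By Chebyshev's inequality the error probability is $O(c^{n}2^{2nR})$.
\end{IEEEproof}

\subsection{Three Lemmas for the Converse}
To arbitrary encoders \eqref{enc} we attach the matrix
\begin{equation}\label{L}
L=(I+G_1/a)\,Q\,(I+G_2/a)=I+\tfrac2aS+\gamma T,
\end{equation}
where
\[
S=\tfrac12(A_1+A_2),\qquad T=\theta T_1+(1-\theta)T_2,\qquad \theta=\frac1{1+a^2}.
\]
It is lower triangular with unit diagonal, so $\det L=1$. We first show that a regularized determinant of $L$ bounds the sum rate.

\begin{lemma}\label{le:det}
Suppose that an SK-type sequence achieves $(R_1,R_2)$ with
\begin{equation}\label{sump}
\mathbb E\|X_1\|^2+\mathbb E\|X_2\|^2\le2nP .
\end{equation}
Then, for each fixed $\varepsilon\in(0,1)$,
\[
n(R_1+R_2)\le\tfrac12\log\det(LL^T+\varepsilon I)+o(n).
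\]
\end{lemma}
\begin{IEEEproof}
Centering $\Theta_m$ shifts all signals by known vectors and does not increase the power. After removing degenerate coordinates and changing $E_m$, we may assume that $\Theta_m$ is centered with identity covariance.

Let
\[
\nu(M)=\max_{0\le j\le k}\ \log\prod_{i\le j}\sigma_i(M)=\sum_{i\le k}\max\{0,\log\sigma_i(M)\}.
\]
The product is the largest factor by which $M$ multiplies $j$-dimensional volumes, so $\nu(MM')\le\nu(M)+\nu(M')$. By concavity, $\nu(M)\le\frac k2\log(1+\|M\|^2/k)$. Since $k=o(n)$,
\begin{equation}\label{tame}
\|M\|^2=O(n)\quad\Longrightarrow\quad\nu(M)=o(n).
\end{equation}

Put $N_m=(I+G_mG_m^T)^{1/2}$. Both $N_m^{-1}$ and $N_m^{-1}G_m$ are contractions. Factor $L=M_1M_2$, where
\[
M_1=(I+G_1/a)QN_2,\qquad M_2=N_2^{-1}(I+G_2/a).
\]
Then $\|M_2\|^2=O(n)$. The output $Y_1$ has the form $H\Theta_1+H'\Theta_2+(I+G_1/a)Q(Z_1+G_2Z_2)$, and the last term has covariance $M_1M_1^T$. As $\mathbb E\|Y_1\|^2=O(n)$, both $\|H\|^2$ and $\|M_1\|^2$ are $O(n)$. Fano's inequality and the Gaussian maximum entropy bound give
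\begin{align*}
nR_1&\le I(\Theta_1;Y_1\mid\Theta_2)+o(n)
\le\tfrac12\log\det\big(I+(M_1^{-1}H)^TM_1^{-1}H\big)+o(n)\\
&\le\nu(M_1^{-1}H)+k/2+o(n)\le\nu(M_1^{-1})+o(n).
\end{align*}

In the same way $nR_2\le\nu(\tilde M^{-1})+o(n)$, where $\tilde M=(I+G_2/a)(I-G_1G_2)^{-1}N_1$. Let $\Lambda=(I+G_2/a)^{-1}=M_2^{-1}N_2^{-1}$. From $G_2\Lambda=a(I-\Lambda)$ we obtain
\[
\tilde M^{-1}=N_1^{-1}(I+aG_1)\Lambda-aN_1^{-1}G_1 .
\]
Thus $\sigma_i(\tilde M^{-1})\le(1+a)\sigma_i(M_2^{-1})+a$, and $nR_2\le\nu(M_2^{-1})+o(n)$.

We now combine the two bounds. Choose a subspace $\mathcal E_m$ of dimension $j_m\le k$ on which $M_m$ multiplies volume by $2^{-\nu(M_m^{-1})}$. For large $n$ there is a subspace $\mathcal W$ of dimension $j=j_1+j_2$ that contains $\mathcal E_1$ and $M_2\mathcal E_2$. Split $\mathcal W$ into $\mathcal E_1$ and its orthogonal complement, which has dimension at most $k$. This shows that $M_1$ multiplies volume on $\mathcal W$ by at most $2^{-\nu(M_1^{-1})+\nu(M_1)}$. Likewise, $M_2$ multiplies volume on $M_2^{-1}\mathcal W\supseteq\mathcal E_2$ by at most $2^{-\nu(M_2^{-1})+\nu(M_2)}$.

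By \eqref{tame}, the product of the $j$ smallest singular values of $L$ is therefore at most $2^{-n(R_1+R_2)+o(n)}$. The product of the others is its reciprocal, because $\det L=1$. Hence
\[
\det(LL^T+\varepsilon I)\ge\varepsilon^{2k}\,2^{2n(R_1+R_2)-o(n)} ,
\]
which proves the lemma.
\end{IEEEproof}

The next lemma relates the constraint \eqref{quad} to the cost $f$. A \emph{state} is a linear functional $\omega$ on complex $n\times n$ matrices with $\omega(I)=1$ and $\omega(M^*M)\ge0$ for all $M$. It satisfies $\omega(M^*)=\overline{\omega(M)}$ and $\omega(M^*M)\ge|\omega(M)|^2$.

\begin{lemma}\label{le:state}
If $AA'=F+F^2$ and $\omega$ is a state, then
\[
f\big(\tfrac12\omega(A+A'),\,\omega(F)\big)\le\tfrac12\,\omega\big(AA^*+A'^*A'+FF^*+F^*F\big).
\]
\end{lemma}
\begin{IEEEproof}
Call the arguments of $f$ on the left $s$ and $t$, and call the right side $\Omega$. For $|\mu|=1$, let $M=\bar\mu A^*+\mu A'$ and $M'=\bar\mu F^*-\mu F$. Expanding,
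\[
\tfrac12\omega(M^*M+M'^*M')=\Omega+\re\big(\mu^2\omega(AA'-F^2)\big)=\Omega+\re(\mu^2t).
\]
On the other hand, $|\omega(M)|\ge|\re\omega(M)|=2|\re\mu s|$ and $|\omega(M')|=2|\operatorname{Im}\mu t|$. So $\Omega$ is at least the bracket in \eqref{fmax} for every $\mu$.
\end{IEEEproof}

We can now turn a time-varying code into a pair of scalar analytic functions. We use the following theorem of Horn \cite{Ho}. Let $x_1\ge\dots\ge x_n>0$ and $|\lambda_1|\ge\dots\ge|\lambda_n|$, and suppose that $\prod_{i\le j}|\lambda_i|\le\prod_{i\le j}x_i$ for all $j$, with equality for $j=n$. Then some matrix has singular values $x_i$ and eigenvalues $\lambda_i$. We need only the case of equal eigenvalues, which also underlies the geometric mean decomposition \cite{JHL}.

\begin{lemma}\label{le:red}
Suppose that
\begin{equation}\label{wp}
\tfrac12\big(\|A_1\|^2+\|A_2\|^2\big)+\theta\|T_1\|^2+(1-\theta)\|T_2\|^2\le nq .
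\end{equation}
For $\varepsilon>0$, put $c=\det(LL^T+\varepsilon I)^{-1/(2n)}\in(0,1)$ and $\delta=\varepsilon c^2/(1-c^2)$. If $\delta<1$, then $\Psi(c)\le(1-\delta)^{-3}P$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a contraction.} Take the Cholesky factorization $LL^T+\varepsilon I=OO^T$, and let $B=O^{-1}L$. This matrix is lower triangular, and $BB^T=I-\varepsilon O^{-1}O^{-T}$, so $\sigma_1(B)<1$. Its diagonal part is $D=\operatorname{diag}(1/O_{ii})$, whose diagonal entries have geometric mean $c$. By Horn's theorem, some matrix $V'DV''$ with $V',V''$ unitary has all its eigenvalues equal to $c$. The same is then true of $VD$, where $V=V''V'$.

For a matrix $M$ and $|\zeta|=1$, let $M_\zeta$ have entries $M_{ij}\zeta^{i-j}$. This is conjugation by a diagonal unitary matrix, and $\int M_\zeta$ is the diagonal part of $M$. Put $C(\zeta)=VB_\zeta$. It is a matrix polynomial in $\zeta$, with $C(0)=VD$ and $\sigma_1(C(\zeta))=\sigma_1(B)$ on the circle. Write $\langle F\rangle=\frac1n\int\tr F(\zeta)$. The mean of a polynomial is its value at $0$, so for $j\ge0$,
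\begin{equation}\label{mom}
\langle C^j\rangle=c^j,\qquad \langle C^jM_\zeta\rangle=0\quad\text{if $M$ is strictly lower triangular.}
\end{equation}

\emph{Step 2: a family of states.} For $|z|=1$, the operator Poisson kernel (cf.\ \cite{NF})
\[
K_z=\sum_{j\ge0}\bar z^jC^j+\sum_{j\ge1}z^jC^{*j}=(I-\bar zC)^{-1}(I-CC^*)(I-zC^*)^{-1}
\]
is positive definite, and its mean over $z$ is $I$. By \eqref{mom}, $\langle K_z\rangle$ is the scalar Poisson kernel $\pi_c(z)=(1-c^2)/|1-cz|^2$. Hence
\[
\omega_z(M)=\langle K_zM_\zeta\rangle/\pi_c(z)
\]
is a state, and
\begin{equation}\label{avg}
\int\omega_z(M)\,\pi_c(z)=\tfrac1n\tr M .
\end{equation}
Apply Lemma~\ref{le:state} to the two identities in \eqref{quad}, with weights $\theta$ and $1-\theta$. The convexity of $f$, \eqref{avg} and \eqref{wp} give
\begin{equation}\label{cost}
\int f\big(\omega_z(S),\omega_z(T)\big)\,\pi_c(z)\le q .
\end{equation}

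\emph{Step 3: analyticity.} If $M$ is strictly lower triangular, \eqref{mom} gives
\begin{equation}\label{ana}
\omega_z(M)=\frac{(1-cz)(z-c)}{1-c^2}\sum_{j\ge1}z^{j-1}\langle C^{*j}M_\zeta\rangle .
\end{equation}
The right side is analytic in a neighborhood of the closed disc and vanishes at $z=c$. We use it to define $\omega_z(M)$ for $|z|<1$. Set
\[
s(w)=\omega_{z(w)}(S),\qquad t(w)=\omega_{z(w)}(T),\qquad z(w)=\frac{c-w}{1-cw}.
\]
Then $s,t\in H^2_0$. The map $w\mapsto z(w)$ carries the uniform measure to the measure with density $\pi_c$, so \eqref{cost} says that $J(s,t)\le q$.

\emph{Step 4: the value at $c$.} The matrix $LB^T=O-\varepsilon O^{-T}$ has diagonal part $D^{-1}-\varepsilon D$. Therefore
\[
\langle C^*L_\zeta\rangle=\langle(LB^T)_\zeta V^*\rangle
=\tfrac1n\tr\big((VD)^{-1}-\varepsilon(VD)^*\big)=c^{-1}-\varepsilon c .
\]
Also $\langle C^*\rangle=c$ and $z(c)=0$. By \eqref{L} and \eqref{ana},
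\[
\tfrac2as(c)+\gamma t(c)=\omega_0(L-I)=-\frac{c}{1-c^2}\big(c^{-1}-\varepsilon c-c\big)=-(1-\delta).
\]
So $(s,t)/(1-\delta)$ is admissible at $c$, and Lemma~\ref{le:basic}(a) bounds its cost by $(1-\delta)^{-3}q$.
\end{IEEEproof}

\subsection{Main Theorem}
\begin{theorem}\label{th:main}
Let $a>0$ and $P>0$, and let $R^*(P)$ be given by \eqref{psi} and \eqref{rstar}.
\begin{enumerate}
\item[(i)] Every symmetric rate below $R^*(P)$ is achieved by linear-feedback codes of dimension one.
\item[(ii)] Every pair $(R_1,R_2)$ achieved by SK-type codes satisfies $R_1+R_2\le2R^*(P)$. This holds even if only the total power constraint \eqref{sump} is imposed.
\end{enumerate}
Thus the optimal symmetric rate of SK-type codes is $R^*(P)$, and their optimal sum rate is $2R^*(P)$.
\end{theorem}
\begin{IEEEproof}
(i) If $R<R^*(P)$, there is a $c$ with $\Psi(c)\le P$ and $R<-\frac12\log c$. By Lemma~\ref{le:basic}(b), a slight increase of $c$ makes $\Psi(c)<P$. Now apply Lemma~\ref{le:ach}.

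(ii) We may assume $R_\Sigma=R_1+R_2>0$. The noises are independent of the messages, so \eqref{loop} and \eqref{sump} give $\sum_m(\|A_m\|^2+\|T_m\|^2)\le2nq$. For each $n$, one of the two labelings of the users therefore satisfies \eqref{wp}. Pass to a subsequence on which this labeling is the same.

Fix a small $\varepsilon>0$, and let $c_n,\delta_n$ be as in Lemma~\ref{le:red}. Lemma~\ref{le:det} gives $-\log c_n\ge R_\Sigma-o(1)$. Hence $\delta_n\le\varepsilon/(2^{2R_\Sigma}-1)+o(1)$, which is less than 1 for large $n$. By Lemmas~\ref{le:red} and \ref{le:basic}(b),
\[
-\log c_n\le2R^*\big((1-\delta_n)^{-3}P\big)\le2R^*(P)-3\log(1-\delta_n).
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{IEEEproof}

The same bound applies to linear processing of Gaussian codebooks when each receiver treats the other codeword as noise. The amplify-and-forward scheme of \cite{ST} is of this kind.

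\begin{corollary}\label{co:G}
Let $n$ and $k$ be arbitrary. Suppose that the encoders \eqref{enc} meet the power constraints when $\Theta_1,\Theta_2$ are independent standard Gaussian vectors. Then $I(\Theta_1;Y_1)+I(\Theta_2;Y_2)\le2nR^*(P)$.
\end{corollary}
\begin{IEEEproof}
Let $\Gamma_mY_m=\mathbb E[\Theta_m\mid Y_m]$. After a rotation of $\Theta_m$, the error covariance $\Sigma_m$ is diagonal with entries in $(0,1]$, and $I(\Theta_m;Y_m)=-\frac12\log\det\Sigma_m$. Run the encoders for $N$ rounds of length $n$. In round $i+1$ use the point
\[
\Theta_m^{(i+1)}=\pm\Sigma_m^{-1/2}\big(\Theta_m^{(i)}-\Gamma_mY_m^{(i)}\big),
\]
with independent uniform signs known to all terminals. Take $\Theta_m^{(1)}$ uniform on a centered product grid in $[-1,1]^k$.

By induction, on average over the signs, the two points of each round are uncorrelated and have covariance at most $I$. They are also independent of the noise of that round. Every round thus meets the power constraints. Receiver $m$ can estimate $\Theta_m^{(1)}$ with error $\pm\Sigma_m^{N/2}\Theta_m^{(N+1)}$. By Chebyshev's inequality in each coordinate, every rate below $I(\Theta_m;Y_m)/n$ is achieved as $N\to\infty$.

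Fix $x>1$. By Markov's inequality, for large $N$ there are fixed signs for which the total power is at most $2xP$ and the error probabilities still vanish. The resulting codes have fixed dimension $k$. Theorem~\ref{th:main} and Lemma~\ref{le:basic}(b) bound their sum rate by $2R^*(P)+\log x$. Let $x\downarrow1$.
\end{IEEEproof}

\subsection{An Explicit Rate and Comparison with Earlier Codes}
The rate $\RTY$ of \cite[Theorem 1]{TY} is the maximum of $-\log\beta$ over a compact set of triples $(b,\beta,\rho)$ that satisfy equations (8a) and (8b) of that paper. These can be written as
\begin{equation}\label{ty}
\begin{aligned}
&\beta^2=(1-b)^2+a^2b^2-2ab(1-b)\rho+b^2/P,\\
&\rho\,\big(\beta^2+(1-b)^2+a^2b^2\big)=2ab(1-b).
\end{aligned}
\end{equation}
Kramer's code is one of these triples \cite[Corollary 1]{TY}.

\begin{theorem}\label{th:ex}
For $a>0$ and $P>0$, let
\[
\Rex=\max_{0\le\rho\le1}\frac14\log\big(1+g(\rho)^2\big),\qquad
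g(\rho)=\sqrt{2\rho P}+(1+a^2)P\sqrt{\frac{1-\rho}{1+2(1-\rho)a^2P}} .
\]
If $a<1$ and $P=2/(1-a^2)^2$, then $\RTY=\Rex=R^*=C_{\mathrm{sym}}$. In every other case,
\[
\RTY<\Rex<R^*\le C_{\mathrm{sym}} .
\]
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: $\Rex\le R^*$.} For real $\sigma,\tau$ and $-1<\kappa<1$, take
\[
s=\frac{-\sigma w}{1-\kappa w},\qquad t=\frac{-\tau w}{1-\kappa w},\qquad
\Phi=\kappa+\frac{2\sigma}a+\gamma\tau,\qquad \eta=\sigma^2-\tau^2-\kappa\tau .
\]
If $\Phi>1$, this pair is admissible at $c=1/\Phi$. We have $s^2-t^2-t=w(\tau+\eta w)/(1-\kappa w)^2$. The Cauchy--Schwarz inequality for the probability density $(1-\kappa^2)/|1-\kappa w|^2$ gives
\begin{equation}\label{cs}
(1-\kappa^2)J(s,t)\le\sigma^2+\tau^2+\sqrt{\tau^2+2\kappa\tau\eta+\eta^2},
\end{equation}
with strict inequality if $\tau\eta\ne0$. Let $h$ be the right side minus $q(1-\kappa^2)$. We maximize $\Phi$ subject to $h\le0$.

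The radicand equals $(\sigma^2-\tau^2)^2+(1-\kappa^2)\tau^2$. Put $(\sigma,\tau)=\sqrt{1-\kappa^2}\,(u,v)$. The constraint becomes
\[
u^2+v^2+\sqrt{(u^2-v^2)^2+v^2}\le q,
\]
which does not involve $\kappa$. It is equivalent to $2u^2\le q$ together with $(q-2u^2)(q-2v^2)\ge v^2$. Writing $2u^2=\rho q$, it reads
\[
0\le\rho\le1,\qquad v^2\le\frac{(1-\rho)q^2}{1+2(1-\rho)q}.
\]
For a given $\rho$, the largest value of $2u/a+\gamma v$ is $g(\rho)$. The largest value of $\kappa+\sqrt{1-\kappa^2}\,g(\rho)$ is $\sqrt{1+g(\rho)^2}$. So $\Phi$ attains the maximum $2^{2\Rex}>1$, and $\Rex\le R^*$. Since $g'(\rho)\to-\infty$ as $\rho\uparrow1$, every maximizer has $\tau>0$.

\emph{Step 2: $\RTY\le\Rex$.} There is nothing to prove if $\RTY\le0$. Otherwise take an optimal triple in \eqref{ty}. It has $\beta<1$, and hence $b\ne0$. Set
\[
\sigma=\frac{ab(1-b)}{\beta^2},\qquad\tau=\frac{a^2b^2}{\beta^2},\qquad\kappa=\frac{(1-b)^2-a^2b^2}{\beta^2}.
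\]
Then $\eta=0$, $\Phi=\beta^{-2}$, $\tau>0$ and $\tau+\kappa\ge0$. Equations \eqref{ty} become $1=2\tau+\kappa-2\sigma\rho+\tau/q$ and $\rho(1+2\tau+\kappa)=2\sigma$. Eliminating $\rho$ and using $\sigma^2=\tau(\tau+\kappa)$, we find
\begin{equation}\label{act}
q(1-\kappa^2)=\tau(2\tau+1+\kappa).
\end{equation}
Thus $|\kappa|<1$ and $h=0$. So the code of \cite{TY} corresponds to a feasible point with $\eta=0$.

\emph{Step 3: maximizers with $\eta=0$.} Suppose that a maximizer has $\eta=0$. The constraint is active there, so \eqref{act} holds. Since $\tau>0$, the function $h$ is smooth at this point, and the square root in \eqref{cs} has differential $d\tau+\kappa\,d\eta$. The Lagrange condition $\nabla h=\lambda\nabla\Phi$ is
\begin{equation}\label{kkt}
\sigma(1+\kappa)=\lambda/a,\qquad(1-\kappa)(2\tau+1+\kappa)=\lambda\gamma,\qquad\kappa(2q-\tau)=\lambda .
\end{equation}
The left side of the middle equation is $\partial h/\partial\tau>0$, so the condition applies and $\lambda>0$. By \eqref{act}, the last equation says that
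\begin{equation}\label{third}
\kappa\tau\big(4\tau+(1+\kappa)^2\big)-(1-\kappa^2)\lambda=0 .
\end{equation}
Eliminating $a$ from the first two equations gives
\[
\lambda^2-(1-\kappa)(2\tau+1+\kappa)\lambda+(1+\kappa)^2\tau(\tau+\kappa)=0 .
\]
Subtracting \eqref{third} leaves $(\lambda-(1-\kappa)\tau)^2=0$. With $\lambda=(1-\kappa)\tau$, the middle equation of \eqref{kkt} gives $\tau(1-a^2)=a^2(1+\kappa)$, so $a<1$. Equation \eqref{third} gives $4\kappa\tau=(1+\kappa)(1-3\kappa)$. Hence $\kappa=(1-a^2)/(3+a^2)$, and \eqref{act} yields $P=2/(1-a^2)^2$.

\emph{Step 4: conclusion.} Off this curve, every maximizer has $\tau\eta\neq0$. Step 2 then gives $\RTY<\Rex$. Also \eqref{cs} is strict at a maximizer, so $\Rex<R^*$ by Lemma~\ref{le:basic}(c). The curve itself is $a^2P=P-\sqrt{2P}$, on which Kramer's code achieves $C_{\mathrm{sym}}$ (\cite{K04}; see also \cite[Remark 5]{ST}). There the chain $\RTY\le\Rex\le R^*\le C_{\mathrm{sym}}$ consists of equalities.
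\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:ex} supplies a converse to Kramer's capacity theorem. For $a\ne0$, the codes of \cite{K02} and \cite{TY} achieve the symmetric capacity only on his curve.
\end{remark}

Next we compare with \cite{ST}, halving the rates there because our channel is real. Theorem 1 of \cite{ST} gives the symmetric rate
\[
R_{\mathrm{ST}}=\frac14\log\max\left\{1+q,\ \frac{(1+P+q)^2-P/(1+q)}{1+2q}\right\}.
\]
Their block Markov scheme \cite[Lemma 1 and (32)]{ST} uses Gaussian inputs with a shared component of power $\rho P$ and private components of power at most $y=(1-\rho)P$. Let $p$ be the smaller of the two private powers. By \cite[(27), (29)--(31)]{ST}, a symmetric rate $R$ of this scheme satisfies
\begin{equation}\label{bm}
2^{2R}\le\chi\,(1+a^2y),\qquad 2^{4R}\le\chi\,(1+P+q+2a\rho P),\qquad \chi=\frac{1+(1+a^2)p}{(1+a^2p)^2}.
\end{equation}
When both private powers are zero, these conditions are also sufficient.

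\begin{corollary}\label{co:ST}
If $0<a\le1$ and $P>0$, then $\Rex$ is strictly larger than $R_{\mathrm{ST}}$. It is also strictly larger than the supremum of the rates that satisfy \eqref{bm} for some $\rho\in[0,1]$ and $0\le p\le y$.
\end{corollary}
\begin{IEEEproof}
Let $v=1+P+q$. For $0<\rho<1$ we have $g(\rho)>\sqrt{2P\rho}+(P+q)\sqrt{(1-\rho)/(1+2q)}$. Maximizing the right side gives
\begin{equation}\label{W}
2^{4\Rex}>W:=1+2P+\frac{(P+q)^2}{1+2q}=\frac{v^2+4Pq}{1+2q}.
\end{equation}
As $q\le P$, this proves $\Rex>R_{\mathrm{ST}}$. It remains to show that \eqref{bm} implies $2^{4R}\le W$.

Suppose first that $y<P/(1+2P)$. Since $\chi\le(1+p)/(1+a^2p)\le(1+y)/(1+a^2y)$, the first inequality in \eqref{bm} gives $2^{4R}\le(1+y)^2<1+2P<W$.

Otherwise $\rho\le2P/(1+2P)\le2P/v$. Put $u=a^2p$ and $\xi=(1-a^2)\rho P/v$. As $P-p\ge\rho P$,
\[
\big(1+(1+a^2)p\big)(1+2q)=v(1+2u)-(1-a^2)(P-p)\le v(1+2u-\xi)\le\frac{v(1+u)^2}{1+\xi}.
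\]
The last step is $(u-\xi)^2\ge0$. Hence $\chi\le v/\big((1+2q)(1+\xi)\big)$. Using $2a\le(1-a^2)+2a^2$ and $\rho\le2P/v$, we also get
\[
v+2a\rho P\le v\big(1+\xi+4Pq/v^2\big)\le v(1+\xi)\big(1+4Pq/v^2\big).
\]
The product of the two upper bounds is $W$.
\end{IEEEproof}

\begin{corollary}\label{co:asy}
Fix $a>0$, and let $C_0(P)=\frac12\log(1+P)$ be the capacity without interference.
\begin{enumerate}
\item[(i)] At low SNR,
\[
\limsup_{P\to0}\frac{\RTY}{C_0(P)}\le1,\qquad
\liminf_{P\to0}\frac{R^*(P)}{C_0(P)}\ge1+\frac{a^4}{1+10a^2}.
\]
\item[(ii)] As $P\to\infty$,
\[
R^*(P)=\frac14\log\frac{(1+a)^4P}{2a^2}+o(1).
\]
If $a>1+\sqrt2$, then $R^*(P)<C_{\mathrm{sym}}$ for all large $P$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(i) The first bound follows from $\RTY\le\Rex$ and $g(\rho)\le\sqrt{2P}+(1+a^2)P$. For the second, take $\phi_c$ from \eqref{phi} and the admissible pair
\[
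s=-\tfrac a2(1-\gamma\tau)\phi_c,\qquad t=-\tau\phi_c^2,\qquad\tau=\frac{a^4}{1+10a^2+a^4}.
\]
We have $f\le2|s|^2+2|t|^2+|t|$ and $\int|\phi_c|^4=(c^{-2}-1)(c^{-2}+1)$. Therefore
\[
\limsup_{c\uparrow1}\frac{\Psi(c)}{c^{-2}-1}\le\frac{(1-\gamma\tau)^2}2+\frac{\tau+4\tau^2}{a^2}
=\frac{1+10a^2}{2(1+10a^2+a^4)} .
\]
Since $-\frac12\log c\sim\frac14(c^{-2}-1)\log e$ and $C_0(P)\sim\frac12P\log e$, the claim follows.

(ii) For fixed $\rho<1$, $g(\rho)/\sqrt P\to\sqrt{2\rho}+(1+a^2)/(\sqrt2a)$. Letting $\rho\uparrow1$ gives the lower bound on $R^*$.

For the upper bound, let $(s,t)$ be admissible at $c$, and let $r^2=\int\max\{|s|^2,|t|^2\}$. From $f\ge2\max\{|s|^2,|t|^2\}-|t|$ we get $2r^2-r\le J(s,t)$. The function $\frac2as+\gamma t\in H_0^2$ equals $-1$ at $c$. By the Cauchy--Schwarz inequality for its coefficients, its squared norm is at least $c^{-2}-1$. Thus $c^{-2}-1\le(1+1/a)^4r^2$. If $\Psi(c)\le P$, we may take $J(s,t)\le q+1$, and then $r^2\le(1+o(1))q/2$. This gives the upper bound.

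Finally, use \eqref{bm} with zero private powers and fixed $\rho<1$. It achieves $\frac14\log\big((1+a^2+2a\rho)P\big)+o(1)$. If $a>1+\sqrt2$, then $(1+a)^2>(1+a)^4/(2a^2)$. So this rate exceeds $R^*(P)$ when $\rho$ is close to 1 and $P$ is large.
\end{IEEEproof}

\section{Numerical Evaluation}
Table~\ref{tab} lists the explicit rates for four channels. Each of $\RTY$ and $\Rex$ requires a maximization over one variable. The last row lies on Kramer's curve, where $C_{\mathrm{sym}}=\frac12\log7$. The gains in the other rows are a few hundredths of a bit or less. We have not solved \eqref{psi} numerically, but in those rows $R^*>\Rex$ by Theorem~\ref{th:ex}. No proof above relies on the table.

\begin{table}[ht]
\centering
\caption{Symmetric rates in bits per real channel use}
\label{tab}
\begin{tabular}{cc|ccc}
$a$ & $P$ & $R_{\mathrm{ST}}$ & $\RTY$ & $\Rex$\\ \hline
$0.05$ & $800$ & $4.244$ & $4.223$ & $4.262$\\
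$0.1$ & $100$ & $2.938$ & $2.965$ & $2.982$\\
$1$ & $1$ & $0.376$ & $0.593$ & $0.595$\\
$1/\sqrt2$ & $8$ & $1.054$ & $1.404$ & $1.404$
\end{tabular}
\end{table}

\section{Conclusion}
The convex program \eqref{psi} determines the best symmetric rate and sum rate of SK-type codes on the symmetric two-user Gaussian interference channel with feedback. Scalar message points and encoders of period two suffice to approach them. For nonzero cross gain, the optimum strictly improves the Kramer and Truong--Yamamoto rates wherever those fall short of capacity, and it strictly improves the Suh--Tse rates when $|a|\le1$. Off Kramer's curve, the capacity over unrestricted codes remains open.

\end{document}
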